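# The price of rationality in mixed-integer convex representability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lubin, Zadik and Vielma (2017) introduced a rationality condition on mixed-integer convex programming (MICP) formulations under which representable subsets of $\mathbb N$ are eventually periodic. We study what this condition costs, and whether an exact test can replace it. For every $k$ we construct a subset of $\mathbb N^2$ that has a formulation with three integer variables, while the least number of integer variables in a rational formulation lies between $k$ and $k+3$. Among rational MICP representable sets, the gap is bounded for subsets of $\mathbb N$, and for subsets of $\mathbb N^2$ that can be formulated with two integer variables. For subsets of $\mathbb N^2$ given by second-order cone formulations with rational coefficients and 41 integer variables, the gap can be finite and yet exceed any prescribed computable function of the encoding length. Finally, it is undecidable whether such a formulation of a subset of $\mathbb N$, with 39 integer variables, represents all of $\mathbb N$, or whether it represents an eventually periodic set.

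*Key words:* mixed-integer convex programming; representability; second-order cone programming; lower bounds; undecidability

## 1. Introduction

Jeroslow and Lowe [7] showed that sets modeled by mixed-integer linear programs with rational coefficients have a periodic structure. Convex constraints can destroy this structure even when all coefficients are rational, because a second-order cone can produce an irrational slope [11]. Lubin, Zadik and Vielma [12] therefore placed the rationality requirement on the unbounded directions of the integer variables. They proved that a subset of $\mathbb N$ has a rational formulation in this sense exactly when it is eventually periodic. They also proved that compact sets with a rational formulation are finite unions of convex sets.

The periodicity theorem was extended in [10] to closed sets whose convex subsets have uniformly bounded diameter. The examples of [17] show that rational formulations still allow infinitely many shapes and recession cones. Most recently, Xu, Wei and Yu [16] removed the rationality hypothesis for compact sets.

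These results concern which sets are representable. As noted in [12, Section 2.5], an irrational formulation does not rule out a rational formulation of the same set. We ask how much larger the rational formulation must be, and whether its existence can be recognized. Our contributions are as follows.

1. **A lower bound for rational formulations.** We bound from below the number of integer variables in any rational formulation of a subset of $\mathbb N^2$ with holes along many rays (Theorem 1). The midpoint lemma of [12] cannot give this bound, since it applies equally to irrational formulations.

2. **An unbounded gap with three integer variables.** There are subsets of $\mathbb N^2$ for which three integer variables suffice, and for which rational formulations exist but need arbitrarily many (Theorem 2). Neither the ambient dimension nor the number three can be lowered (Proposition 1).

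3. **A non-computable gap for conic formulations.** For second-order cone formulations with rational coefficients and 41 integer variables, no computable function of the encoding length bounds the finite gaps (Theorem 3 and Corollary 1).

4. **No exact test for periodicity.** For such formulations of subsets of $\mathbb N$, with 39 integer variables, eventual periodicity is undecidable. Every algorithmically verifiable condition that guarantees eventual periodicity rejects some formulation of $\mathbb N$ itself (Theorem 4 and Corollary 2).

The closest precedent we know for the second item is due to Aprile, Averkov, Di Summa and Hojny [1], who showed that irrational coefficients can reduce the number of *inequalities* needed to describe a finite set of integer points.

Regarding the last two items, integer feasibility is undecidable for nonconvex quadratic constraints [6] and decidable for convex semialgebraic ones [9]. Hieronymi, Nguyen and Pak [5] proved undecidability for linear inequalities with algebraic coefficients under four alternating blocks of quantifiers. We allow conic constraints, but use only one universally quantified integer, followed by a convex feasibility problem.

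Several ingredients come from earlier work. The parity argument and the union formulation are adapted from [12]. Shrinking an index set to find an integer point is also used in [16], and imposing constraints only along a strictly convex boundary is used in [17]. Byszewski and Konieczny [3, 4] recognize algebraic units by rounding and taking norms. Replacing the integer zeros of a polynomial by an open set goes back to Richardson [13].

Section 2 gives definitions and elementary tools, and Section 3 states the results. The theorems are proved in Section 4 and the remaining statements in Section 5. Throughout, $\mathbb N=\{0,1,2,\dots\}$.

## 2. Mixed-Integer Convex Representability

### 2.1. Formulations and rationality

A *formulation* is a closed convex set $M\subseteq\mathbb R^{n+p+d}$ in variables $(x,y,z)$. It has $d$ integer variables and *represents*
$$S=\operatorname{proj}_x\big(M\cap(\mathbb R^{n+p}\times\mathbb Z^d)\big).$$
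Its *relaxed index set* is $C=\operatorname{proj}_z(M)$. For $z\in C$ let $A_z=\{x:\exists y,\ (x,y,z)\in M\}$. These sets are convex, and
$$\lambda A_z+(1-\lambda)A_{z'}\subseteq A_{\lambda z+(1-\lambda)z'}\qquad(0\le\lambda\le1).\tag{1}$$
A vector $r$ is a *recession direction* of $C$ if $C+\mathbb R_+r\subseteq C$.

**Definition 1** ([12, Definition 7]). A formulation is *rational* if every image of $C$ under a rational affine map is bounded or has a nonzero integer recession direction.

Let $\mu(S)$ be the least number of integer variables in a formulation of $S$, called the MICP dimension in [12]. Let $\rho(S)$ be the least number in a rational formulation, with $\rho(S)=\infty$ if there is none. Thus $S$ is *rational MICP representable* when $\rho(S)<\infty$.

A set $S\subseteq\mathbb N$ is *eventually periodic* if there are integers $N,q\ge1$ such that $x\in S\Leftrightarrow x+q\in S$ for all $x\ge N$. By [12, Theorem 6], this is equivalent to $\rho(S)<\infty$.

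**Definition 2.** A formulation is *conic* if it is given by finitely many linear and second-order cone constraints with rational coefficients.

A conic formulation need not be rational. For a positive integer $a$ and variables $\eta,c\ge0$, the equation $\eta=\sqrt a\,c$ is equivalent to the two conic constraints
$$\eta^2\le c\cdot(ac),\qquad (ac)^2\le\eta\cdot(a\eta).\tag{2}$$
We also use the standard fact that $s\ge0$, $0\le v\le\prod_i s_i^{\omega_i}$ has a conic description with auxiliary continuous variables whenever the $\omega_i$ are positive rationals with sum one [2]. We write $s^\omega$ for this product and $G(s)$ for the unweighted geometric mean.

### 2.2. Unions with shared integer variables

The following variant of [12, Lemma 4] lets all members of a union use the same integer variables.

**Lemma 1.** *Let $M_\beta$, $\beta\in\{0,1\}^\ell$, be nonempty formulations of sets $S_\beta\subseteq\mathbb R^n$, with relaxed index sets $C_\beta\subseteq\mathbb R^d$. Then $\bigcup_\beta S_\beta$ has a formulation whose integer variables are $(z,b)\in\mathbb R^d\times[0,1]^\ell$. The fiber of its relaxed index set is $C_\beta$ over $b=\beta$, and $\mathbb R^d$ over every other point of the cube. It is conic if all $M_\beta$ are.*

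*Proof.* The function $\|b-\beta\|_1$ is affine on the cube. Impose $b\in[0,1]^\ell$, $\tau\ge0$ and, for every $\beta$,
$$(x^\beta,y^\beta,z^\beta)\in M_\beta,\qquad \|(x,z)-(x^\beta,z^\beta)\|_2^2\le\tau\,\|b-\beta\|_1,$$
where $\tau$ and the superscripted variables are continuous. The last constraint forces $(x,z)=(x^\beta,z^\beta)$ if $b=\beta$. Otherwise it holds for large $\tau$. □

**Lemma 2.** *Suppose $C\subseteq\mathbb R^j\times B$ with $B$ bounded, and $(r,0)$ is a recession direction of $C$ for all $r$ in a nonempty open subset of $\mathbb R^j$. Then the formulation is rational.*

*Proof.* If the linear part of a rational affine map vanishes on $\mathbb R^j\times\{0\}$, the image of $C$ is bounded. Otherwise it is nonzero at $(r,0)$ for some rational $r$ in the open set. This value is a rational recession direction of the image. □

**Example 1.** For $x\in\mathbb N$, let $c$ be the integer nearest to $x/\sqrt2$. By (2), conic constraints can enforce this. The integer $x^2-2c^2$ differs from $1$ exactly when $x\le\sqrt2\,c$ or $\|(c,c,1,1)\|_2\le x$. By Lemma 1, the set $\mathbb N\setminus\{3,17,99,\dots\}$, obtained by deleting the nontrivial solutions of a Pell equation, has a conic formulation. Sparse holes of this kind underlie all our constructions. □

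## 3. Main Results

### 3.1. A lower bound for rational formulations

**Definition 3.** Let $W$ be a set of positive integers. A set $S\subseteq\mathbb N^2$ is *$W$-perforated* if:

- every point of $\mathbb N^2\setminus S$ lies in $\mathbb N\,(t,1)$ for some $t\in W$;
- for every $t\in W$ and every integer $q\ge1$, infinitely many points of $q\mathbb N\,(t,1)$ lie outside $S$.

**Theorem 1.** *Let $S$ be $W$-perforated. Then $\rho(S)\ge\log_2(|W|+1)$, and in particular $\rho(S)=\infty$ if $W$ is infinite. If $W$ is finite and $S$ has a formulation with $d$ integer variables, two of which equal $x_1$ and $x_2$, then $\rho(S)\le\lceil\log_2(|W|+1)\rceil+d$.*

### 3.2. Three integer variables

**Theorem 2.** *For every set $W$ of positive integers, some $W$-perforated set has a formulation with three integer variables, two of which equal $x_1$ and $x_2$. Hence for every $k\in\mathbb N$ there is $S\subseteq\mathbb N^2$ with*
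$$\mu(S)\le3\qquad\text{and}\qquad k\le\rho(S)\le k+3 .$$

These formulations consist of countably many linear inequalities with real coefficients. The next result shows that they have the smallest possible parameters.

**Proposition 1.** *Suppose $\rho(S)<\infty$.*

*(a) If $S\subseteq\mathbb N$, then $\rho(S)\le\mu(S)+2$.*

*(b) If $S\subseteq\mathbb N^2$ and $\mu(S)\le2$, then $\rho(S)\le6$.*

### 3.3. Conic formulations in the plane

Let $W_0,W_1,\dots$ be a standard enumeration of the recursively enumerable sets of positive integers.

**Theorem 3.** *There is an algorithm that, given $e$, outputs a conic formulation with 41 integer variables of a $W_e$-perforated set $S_e$. The numbers of variables and constraints are bounded independently of $e$. If $W_e$ is infinite then $\rho(S_e)=\infty$. Otherwise*
$$0\le\rho(S_e)-\lceil\log_2(|W_e|+1)\rceil\le41 .$$

**Corollary 1.** *For every computable $f:\mathbb N\to\mathbb N$ there is a conic formulation with 41 integer variables, of some encoding length $L$, that represents a set $S\subseteq\mathbb N^2$ with $f(L)<\rho(S)<\infty$. Deciding whether such a formulation represents a rational MICP representable set is $\Sigma^0_2$-hard.*

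### 3.4. Subsets of the natural numbers

**Theorem 4.** *There is an algorithm that, given $e$, outputs a conic formulation with 39 integer variables of a set $T_e\subseteq\mathbb N$. The numbers of variables and constraints are bounded independently of $e$. If $W_e=\emptyset$ then $T_e=\mathbb N$. Otherwise $\mathbb N\setminus T_e$ is infinite and has density zero.*

**Corollary 2.** *For conic formulations of sets $S\subseteq\mathbb N$ with 39 integer variables, it is undecidable whether $S=\mathbb N$, and undecidable whether $S$ is eventually periodic. Moreover, let $\mathcal C$ be a recursively enumerable class of conic formulations such that every subset of $\mathbb N$ represented by a member of $\mathcal C$ is eventually periodic. Then some conic formulation of $\mathbb N$ is not in $\mathcal C$.*

So the hypothesis of [12, Theorem 6] cannot be relaxed to a verifiable condition that covers all conic formulations of eventually periodic sets. Rationality does make the first question in Corollary 2 decidable, but this fails in the plane.

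**Proposition 2.** *Consider conic formulations that are promised to be rational.*

*(a) If the represented set $S$ lies in $\mathbb N$, it is decidable whether $S=\mathbb N$.*

*(b) If it lies in $\mathbb N^2$, it is undecidable whether $S=\mathbb N^2$.*

We do not claim that the constants 39 and 41 are optimal.

## 4. Proofs of main results

### 4.1. A lower bound for rational formulations

**Lemma 3.** *Let $C\ne\emptyset$ be the relaxed index set of a rational formulation. There are $r^1,\dots,r^k\in\mathbb Z^d$ such that the spaces $L_i=\operatorname{span}(r^1,\dots,r^i)$, with $L_0=\{0\}$, have the following properties.*

*(a) Each $r^i$ is a recession direction of $C+L_{i-1}$, and $C$ is bounded modulo $L_k$.*

*(b) For every $i$ and every polytope $P\subseteq C+L_i$ there is $l\in L_i\cap\mathbb Z^d$ with $P+l\subseteq C$.*

*Proof.* Given $L_{i-1}$, let $\pi$ be a surjective rational linear map with kernel $L_{i-1}$. Stop if $\pi(C)$ is bounded. Otherwise $\pi(C)$ has a nonzero integer recession direction, and a positive multiple of it equals $\pi(r^i)$ for some $r^i\in\mathbb Z^d$. Since $C+L_{i-1}=\pi^{-1}(\pi(C))$, we obtain (a) after at most $d$ steps.

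We first prove (b) with a real vector $l\in L_i$, by induction on $i$. The case $i=0$ is trivial. If $P\subseteq C+L_i$, then for large $\lambda$ all vertices of $P+\lambda r^i$ lie in $C+L_{i-1}$, by (a). The induction hypothesis applies to this translate.

To make $l$ integral, let $\Pi$ be a closed fundamental parallelepiped of $L_i\cap\mathbb Z^d$. The real case gives $l'\in L_i$ with $P+\Pi+l'\subseteq C$. Take a lattice point $l\in\Pi+l'$. □

Now suppose the formulation represents $S\subseteq\mathbb Z^n$. Let $\mathcal F$ be the family of cosets of $L_k$ that meet $C\cap\mathbb Z^d$. It is finite by Lemma 3(a). For $\Gamma\in\mathcal F$ put $C_\Gamma=C\cap\Gamma$.

**Lemma 4.** *For each $\Gamma\in\mathcal F$ there is an affine map $\varphi_\Gamma:\Gamma\to\mathbb R^n$, integral on $\Gamma\cap\mathbb Z^d$, such that $A_z=\{\varphi_\Gamma(z)\}$ for all $z\in C_\Gamma$. Put*
$$K_\Gamma=\varphi_\Gamma(C_\Gamma),\qquad\Lambda_\Gamma=\varphi_\Gamma(\Gamma\cap\mathbb Z^d),\qquad S_\Gamma=\varphi_\Gamma(C_\Gamma\cap\mathbb Z^d),$$
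*so that $S=\bigcup_\Gamma S_\Gamma$. Let $E$ be the kernel of the linear part of $\varphi_\Gamma$, and let $\Pi$ be a closed fundamental parallelepiped of $E\cap\mathbb Z^d$.*

*(a) There is $p_\Gamma\in K_\Gamma$ such that, for every $h\in\frac12(K_\Gamma+p_\Gamma)$, the set $C_\Gamma\cap\varphi_\Gamma^{-1}(h)$ contains a translate of $\Pi$. Consequently $\frac12(K_\Gamma+p_\Gamma)\cap\Lambda_\Gamma\subseteq S$.*

*(b) If $S_\Gamma$ is infinite, it contains an infinite arithmetic progression.*

*Proof.* By Lemma 3(b), $C_\Gamma$ contains an integer translate of every polytope in $\Gamma$. In particular it has an integer point $z^\circ$ in its interior relative to $\Gamma$. The convex set $A_{z^\circ}\subseteq\mathbb Z^n$ is a single point.

For any $z\in C_\Gamma$ we can write $z^\circ=\lambda z+(1-\lambda)z'$ with $z'\in C_\Gamma$ and $0<\lambda<1$. By (1), $A_z$ is also a single point, and this point is an affine function $\varphi_\Gamma$ of $z$. Since $C_\Gamma$ contains a fundamental parallelepiped of $\Gamma\cap\mathbb Z^d$ with integer vertices, $\varphi_\Gamma$ is integral on this whole lattice. In particular $E$ is a rational subspace.

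(a) Choose $c$ with $c+2\Pi\subseteq C_\Gamma$ and put $p_\Gamma=\varphi_\Gamma(c)$. If $h=\frac12(\varphi_\Gamma(z)+p_\Gamma)$ with $z\in C_\Gamma$, then $\frac12(z+c)+\Pi$ lies in $C_\Gamma\cap\varphi_\Gamma^{-1}(h)$. If also $h\in\Lambda_\Gamma$, then $\varphi_\Gamma^{-1}(h)$ is an integer translate of $E$. The translate of $\Pi$ then contains an integer point, so $h\in S$.

(b) The linear part $\psi$ of $\varphi_\Gamma$ is nonzero. Let $i$ be least with $\psi(r^i)\ne0$, and fix $z\in C_\Gamma\cap\mathbb Z^d$. For $j\in\mathbb N$ we have $z+jr^i\in C+L_{i-1}$. Lemma 3(b) gives $l\in L_{i-1}\cap\mathbb Z^d$ with $z+jr^i+l\in C_\Gamma$. The image of this point is $\varphi_\Gamma(z)+j\psi(r^i)$. □

**Proof of Theorem 1.** *Lower bound.* Take a rational formulation of $S$ with $d$ integer variables, and any $t_1<\dots<t_m$ in $W$. We show that $m+1\le2^d$.

Choose $v^0,\dots,v^m\in\mathbb Z^2_{>0}$ whose ratios $\kappa_j=v^j_1/v^j_2$ are not integers and satisfy
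$$\kappa_0<t_1<\kappa_1<\dots<t_m<\kappa_m .$$
Whenever $\varphi_\Gamma$ maps onto $\mathbb R^2$, the set $\Lambda_\Gamma$ is a coset of a finite-index subgroup of $\mathbb Z^2$. Choose $q\ge1$ such that $\Lambda_\Gamma+q\mathbb Z^2=\Lambda_\Gamma$ for all such $\Gamma\in\mathcal F$.

All positive integer multiples of $2qv^j$ belong to $S$, so infinitely many belong to a single $S_{\Gamma_j}$. Let $p^j=\varphi_{\Gamma_j}(z^j)$ be one of them, with $z^j\in C_{\Gamma_j}\cap\mathbb Z^d$. By convexity, $K_{\Gamma_j}\supseteq p^j+\mathbb R_+v^j$.

Suppose $m+1>2^d$. Then $z^i\equiv z^j\pmod 2$ for some $i<j$, and the coset $\Gamma$ through $\frac12(z^i+z^j)$ belongs to $\mathcal F$. Put $\bar p=\frac12(p^i+p^j)\in q\mathbb Z^2$. By (1),
$$\bar p\in\Lambda_\Gamma,\qquad K_\Gamma\supseteq\bar p+\operatorname{cone}(v^i,v^j).$$
Hence $\varphi_\Gamma$ is onto and $q\mathbb Z^2\subseteq\Lambda_\Gamma$. By Lemma 4(a), $S$ contains all points of $q\mathbb Z^2$ in a translate of $\operatorname{cone}(v^i,v^j)$. The vector $(t_j,1)$ is interior to this cone. So $S$ contains all but finitely many points of $q\mathbb N\,(t_j,1)$, contradicting Definition 3.

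*Upper bound.* Let $W=\{t_1<\dots<t_m\}$ and $t_0=0$. Let $M$ be the given formulation, with integer variables $(x,w)$, where $w\in\mathbb Z^{d-2}$. For $0\le i\le m$ define a formulation $M_i$ with integer variables $(u,v,w)$ by
$$x=(t_iu+v,\;u),\qquad u,v\ge0,\qquad v\le(t_{i+1}-t_i)u-1\ \text{ if }i<m,\tag{3}$$
$$(x',y',(x',w'))\in M,\qquad\tau\ge0,\qquad\|(x,w)-(x',w')\|_2^2\le\tau v.\tag{4}$$
The integer solutions of (3), for $i=0,\dots,m$, partition $\mathbb N^2$ into sectors. Within each sector, points outside $S$ occur only at $v=0$. Condition (4) imposes the original formulation when $v=0$, and imposes nothing on $(x,w)$ when $v>0$. So $M_i$ represents the part of $S$ in the $i$th sector.

Each $M_i$ is nonempty, and every $(r_u,r_v,r_w)$ with $0<r_v<r_u$ is a recession direction of its relaxed index set. Apply Lemma 1 with $\ell=\lceil\log_2(m+1)\rceil$, repeating formulations if needed. The resulting formulation of $S$ retains these recession directions, so it is rational by Lemma 2. □

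### 4.2. Three integer variables

For $\alpha\in\mathbb R^2$ and $x\in\mathbb N^2$, write $|x|=x_1+x_2$ and
$$u_\alpha(x)=\lfloor\alpha\cdot x\rfloor+1-\alpha\cdot x\in(0,1].$$
Call $h\in\mathbb N^2\setminus\{0\}$ *exceptional* for $\alpha$ if $u_\alpha(x)>2u_\alpha(h)$ for all $x\in\mathbb N^2\setminus\{h\}$ with $|x|<2|h|$.

**Lemma 5.** *There is $\alpha$ such that, for all integers $t,q\ge1$, the set $q\mathbb N\,(t,1)$ contains infinitely many exceptional points.*

*Proof.* One exceptional point for each pair $(t,q)$ suffices, since $q$ can be replaced by its multiples. By Baire's theorem, it is enough to prove the following for fixed $t,q$: every nonempty open $V\subseteq\mathbb R^2$ has a nonempty open subset on which such a point exists.

Choose a reduced fraction $c/n$ with $q\mid n$ such that the line $t\alpha_1+\alpha_2=c/n$ meets $V$. This is possible with $n$ a high power of $2q$ and $c\equiv1\pmod{2q}$. Take $\alpha^0\in V$ on this line with $\alpha^0_1$ irrational, and put $h=n(t,1)$. The number
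$$\alpha^0\cdot x=\alpha^0_1(x_1-tx_2)+cx_2/n$$
is an integer only when $x\in\mathbb Zh$.

Thus, for each of the finitely many $x\ne0,h$ with $|x|<2|h|$, the function $\alpha\mapsto u_\alpha(x)$ is positive and continuous at $\alpha^0$. Also $u_\alpha(0)=1$. All these values therefore exceed some $\delta\in(0,1)$ on an open neighborhood $V'\subseteq V$ of $\alpha^0$. On the nonempty open part of $V'$ where $c-\delta/2<\alpha\cdot h<c$, we have $u_\alpha(h)<\delta/2$, so $h$ is exceptional. □

**Proof of Theorem 2.** Fix $\alpha$ as in Lemma 5, and let $H$ be the set of exceptional points in $\bigcup_{t\in W}\mathbb N\,(t,1)$. Then $S=\mathbb N^2\setminus H$ is $W$-perforated. For $h\in H$ put
$$\delta_h=\min\{u_\alpha(x):x\in\mathbb N^2\setminus\{h\},\ |x|<2|h|\}>2u_\alpha(h).$$
Consider the formulation with integer variables $(x_1,x_2,w)$ given by
$$x\ge0,\qquad0\le w-\alpha\cdot x\le1,\qquad\frac{w-\alpha\cdot x}{\delta_h}+\frac{x_1+x_2}{2|h|}\ge1\quad(h\in H).$$

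If $x\in S$, take $w=\lfloor\alpha\cdot x\rfloor+1$. For each $h$, both fractions are nonnegative and one is at least $1$. So $x$ is represented.

If $x=h\in H$, then $u_\alpha(h)<u_\alpha(0)/2=1/2$, so the second constraint forces $w-\alpha\cdot h=u_\alpha(h)$. The left side of the inequality indexed by $h$ is then less than $\frac12+\frac12$. So $h$ is not represented.

The last assertion of the theorem follows from Theorem 1 with $|W|=2^k-1$. □

### 4.3. Encoding real vectors in one integer

We extend Example 1 to a field with enough units to approximate any positive vector in $\mathbb R^{11}$.

Let $D$ be the set of the 32 positive divisors of $2\cdot3\cdot5\cdot7\cdot11$. The ring $\mathcal O=\bigoplus_{a\in D}\mathbb Z\sqrt a$ spans a totally real Galois extension of $\mathbb Q$ of degree 32. Its automorphisms $\sigma$ act by $\sigma(\sqrt a)=\chi_a(\sigma)\sqrt a$, where the $\chi_a$ are the 32 characters of the Galois group $(\mathbb Z/2)^5$.

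For $x\in\mathbb N$, let $c_a(x)$ be the integer nearest to $(x+1)/\sqrt a$. There are no ties, and $c_1(x)=x+1$. Put
$$\xi(x)=\sum_{a\in D}c_a(x)\sqrt a,\qquad s_\sigma(x)=\sigma(\xi(x)).$$
The norm $\prod_\sigma s_\sigma(x)$ is an integer. For any element $\sum_a c_a\sqrt a$ with conjugates $s_\sigma$, orthogonality of characters gives
$$c_a\sqrt a=\frac1{32}\sum_\sigma\chi_a(\sigma)s_\sigma.\tag{5}$$

Call $x$ a *code* if all $s_\sigma(x)$ are positive and their product is $1$. Fix 22 distinct elements $a_1,a_1',\dots,a_{11},a_{11}'$ of $D\setminus\{1\}$, and a positive integer $R$ to be specified below. A code $x$ determines $\theta(x)\in\mathbb R^{11}_{>0}$ by
$$\log\theta_j(x)=\frac1{32R}\sum_\sigma\big(\chi_{a_j}(\sigma)-\chi_{a_j'}(\sigma)\big)\log s_\sigma(x).\tag{6}$$

**Lemma 6.** *(a) The number of codes $x\le X$ is $O((\log X)^{31})$.*

*(b) For every nonempty open $V\subseteq\mathbb R^{11}_{>0}$ and every integer $q\ge1$, infinitely many codes $x$ satisfy $q\mid x$ and $\theta(x)\in V$.*

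*Proof.* (a) For a code $x\le X$, all $s_\sigma(x)$ are $O(X)$ and their product is $1$. So $|\log s_\sigma(x)|=O(\log X)$. Distinct codes give distinct totally positive units. By Dirichlet's unit theorem, their logarithmic vectors are distinct points of a lattice of rank 31.

(b) For each $a\in D\setminus\{1\}$, Pell's equation gives $\varepsilon_a\in\mathbb Z[\sqrt a]$ with $\varepsilon_a>1$ and conjugate $\varepsilon_a^{-1}$. Since $\mathcal O/q\mathcal O$ is finite, we may pass to a power and assume $\varepsilon_a\equiv1\pmod{q\mathcal O}$. For integers $k_a$, write
$$\xi=\prod_{a>1}\varepsilon_a^{k_a}=\sum_{a}c_a\sqrt a,\qquad\ell_a=k_a\log\varepsilon_a .$$
The conjugates $s_\sigma$ of $\xi$ are positive, have product $1$, and satisfy $\log s_\sigma=\sum_{a>1}\chi_a(\sigma)\ell_a$. The right side of (6), evaluated at these conjugates, is $(\ell_{a_j}-\ell_{a_j'})/R$.

Choose bounded open intervals $I_j$ such that $\theta\in V$ whenever $R\log\theta_j\in I_j$ for all $j$. The ratio $\log\varepsilon_{a_j}/\log\varepsilon_{a_j'}$ is irrational. Otherwise a common power would lie in two distinct quadratic fields, and would be a rational unit greater than $1$.

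An irrational rotation visits each open arc with bounded gaps. Hence the integers $k_{a_j}$ for which some $k_{a_j'}$ gives $\ell_{a_j}-\ell_{a_j'}\in I_j$ have bounded gaps. The eleven pairs are disjoint. So for every real $T$ we can choose the exponents with
$$\ell_{a_j}-\ell_{a_j'}\in I_j\quad\text{for all }j,\qquad\ell_a=T+O(1)\quad\text{for all }a>1,$$
where the implied constant does not depend on $T$.

The sum $\sum_{a>1}\chi_a(\sigma)$ is $31$ for $\sigma=\mathrm{id}$ and $-1$ otherwise. As $T\to\infty$, therefore, $s_{\mathrm{id}}\to\infty$ and every other $s_\sigma\to0$. By (5), $c_1\to\infty$ and $c_a-c_1/\sqrt a\to0$. For large $T$ this means that $\xi=\xi(x)$ with $x=c_1-1$. This $x$ is a code with $\theta(x)\in V$, and $q\mid x$ because $\xi\equiv1\pmod{q\mathcal O}$. □

At a code, convex constraints can enforce nonlinear equations.

**Lemma 7.** *Let $s\in\mathbb R^k_{>0}$.*

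*(a) Suppose $\prod_i s_i=1$. Let $\gamma\in\mathbb Q^k$ satisfy $\sum_i\gamma_i=0$ and $|\gamma_i|<1/k$, and put $\omega=(1/k,\dots,1/k)$. The system*
$$0\le v\le s^{\omega+\gamma},\qquad0\le v'\le s^{\omega-\gamma},\qquad vv'\ge1$$
*has the unique solution $v=s^\gamma$, $v'=s^{-\gamma}$.*

*(b) Suppose $g=G(s)$ and $0\le\nu\le g$. The system*
$$0\le p\le s,\qquad0\le\nu\le G(p),\qquad0\le g-\nu\le G(s-p)$$
*has the unique solution $p=(\nu/g)s$.*

*Both systems have conic descriptions jointly in all their variables, including $s\ge0$, $g$ and $\nu$.*

*Proof.* In (a), the two upper bounds are $s^\gamma$ and $s^{-\gamma}$. Their product is $1$, so both must be attained.

In (b), the stated vector is feasible. For any feasible $p$, let $m$ be the arithmetic mean of the ratios $p_i/s_i$. The inequality of arithmetic and geometric means gives
$$\nu/g\le G(p)/G(s)\le m,\qquad1-\nu/g\le G(s-p)/G(s)\le1-m.$$
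Equality holds throughout, so every ratio equals $\nu/g$. The last assertion follows from Section 2.1. □

### 4.4. The conic formulations

We use Matiyasevich's nine unknowns theorem, proved in [8]: for every recursively enumerable $A\subseteq\mathbb N$ there is an integer polynomial $P$ such that $a\in A$ if and only if $P(a,n_1,\dots,n_9)=0$ for some $n\in\mathbb N^9$.

Apply it to $A=\{(e+t)^2+e:e\in\mathbb N,\ t\in W_e\}$, noting that this pairing is injective. Define
$$F_e(\theta)=P\big((e+\theta_1)^2+e,\ \theta_3-1,\dots,\theta_{11}-1\big)^2+(\theta_2-\theta_1^2)^2 .$$
The zeros of $F_e$ in $\mathbb Z^{11}_{>0}$ satisfy $\theta_2=\theta_1^2$, and their first coordinates form exactly $W_e$.

Let $\Delta$ be an integer bounding the degrees of all $F_e$. Let $B_e\ge1$ be the sum of the absolute values of the coefficients of $F_e$. Put
$$\Theta=\prod_{j=1}^{11}(2\theta_j),\qquad\delta(\theta)=\frac1{4\Delta B_e\Theta^{\Delta}},$$
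$$U_e=\big\{\theta:\ \theta_j>\tfrac12\text{ and }\operatorname{dist}(\theta_j,\mathbb Z)<\delta(\theta)\text{ for all }j,\ \ F_e(\theta)<\tfrac12\big\}.$$

**Lemma 8.** *The set $U_e$ is open and contains every zero of $F_e$ in $\mathbb Z_{>0}^{11}$. Every point of $U_e$ is within $1/4$, in each coordinate, of such a zero.*

*Proof.* Only the last claim needs proof. Let $\theta\in U_e$. Then $1<2\theta_j\le\Theta$ for all $j$, and $\delta(\theta)<1/4$. The nearest integer vector $n$ is positive, and the segment from $\theta$ to $n$ lies in $(0,\Theta]^{11}$. On that segment $\|\nabla F_e\|_1\le\Delta B_e\Theta^\Delta$. Hence $F_e(n)\le F_e(\theta)+1/4<1$. Since $F_e(n)$ is a nonnegative integer, it is zero. □

Set $R=23\Delta$ in (6), and let $H_e$ be the set of codes $x$ with $\theta(x)\in U_e$.

**Proof of Theorem 4.** Put $T_e=\mathbb N\setminus H_e$. By Lemmas 6 and 8, $H_e$ is empty if $W_e$ is empty. Otherwise it is infinite and has density zero. It remains to formulate $T_e$.

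The *base system* has the 32 integer variables $x$ and $c_a$, $a\in D\setminus\{1\}$. With $c_1$ standing for $x+1$, it reads
$$x\ge0,\qquad c_a\ge0,\qquad|\sqrt a\,c_1-ac_a|\le a/2,\qquad s_\sigma=\sum_a\chi_a(\sigma)\sqrt a\,c_a .$$
It is conic by (2). For each $x\in\mathbb N$ it is feasible and forces $s_\sigma=s_\sigma(x)$.

The quantities $\theta_j$, $\delta(\theta)$ and $F_e(\theta)$ are rational linear combinations of monomials $\theta^m$ with $m\in\mathbb Z^{11}$ and $\|m\|_1\le11\Delta$. By (6), each such monomial equals $s^\gamma$ for a rational $\gamma$ with
$$\sum_\sigma\gamma_\sigma=0,\qquad|\gamma_\sigma|\le\frac{22\Delta}{32R}<\frac1{32}.$$
The *extended system* adds to the base system one copy of the system in Lemma 7(a) for each monomial. It also defines variables $\hat\theta_j,\hat\delta,\hat F$ as the corresponding linear combinations. If $x$ is a code, the extended system is feasible and forces these variables to equal $\theta_j(x)$, $\delta(\theta(x))$ and $F_e(\theta(x))$. Its behavior at other $x$ will not matter.

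Introduce one more integer variable $w_1$, and consider the following 56 conic systems.

| Type | System | Additional constraint | Number |
|---|---|---|---|
| 1 | base | $s_\sigma\le0$ | 32, one per $\sigma$ |
| 2 | base | $s\ge0$, $\prod_\sigma s_\sigma\ge2$ | 1 |
| 3 | extended | $\hat\theta_j\le\frac12$ | 11, one per $j$ |
| 4 | extended | $\hat\delta\le\hat\theta_j-w_1\le1-\hat\delta$ | 11, one per $j$ |
| 5 | extended | $\hat F\ge\frac12$ | 1 |

Type 2 is conic because it says that the geometric mean of $s$, with one coordinate halved, is at least $1$.

The norm of $\xi(x)$ is an integer, so $x$ is feasible for a system of type 1 or 2 exactly when it is not a code. A code is feasible for a system of type 3, 4 or 5 exactly when $\theta(x)\notin U_e$. The union of the 56 represented sets is therefore $T_e$.

Discard systems with no real solution, which can be recognized by Tarski's decision procedure [15]. Apply Lemma 1 with $\ell=6$, repeating systems as needed. The result has $32+1+6=39$ integer variables. Since $\Delta$ is fixed, the numbers of variables and constraints are bounded independently of $e$. □

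**Proof of Theorem 3.** For $x_1\in H_e$, let $t(x_1)\in W_e$ be the integer nearest to $\theta_1(x_1)$. Define
$$S_e=\mathbb N^2\setminus\{(x_1,x_2):x_1\in H_e,\ x_1=t(x_1)\,x_2\}.$$
Every deleted point lies in $\mathbb N\,(t,1)$ for some $t\in W_e$. Given $t\in W_e$ and $q\ge1$, apply Lemma 6(b) with modulus $tq$ to the nonempty open set $U_e\cap\{|\theta_1-t|<1/2\}$. This gives infinitely many deleted points $(x_1,x_1/t)$ in $q\mathbb N\,(t,1)$. So $S_e$ is $W_e$-perforated.

Take the 56 systems above with $x=x_1$, and add integer variables $x_2\ge0$ and $w_2$ to each. Together they represent $T_e\times\mathbb N$. We add two systems to handle $x_1\in H_e$. Both contain the extended system, the constraint $x_2\ge0$, and the following:

1. The constraints $|\hat\theta_1-w_1|\le\frac12$ and $|\hat\theta_2-w_2|\le\frac12$.
2. The system of Lemma 7(b) with $(s,g,\nu)=((1,w_2),\,w_1,\,1)$. Let $\lambda$ denote the first coordinate of its vector $p$.
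3. The system of Lemma 7(b) with $(s,g,\nu)=((s_\sigma)_\sigma,\,1,\,\lambda)$. Let $\bar p$ denote the arithmetic mean of the coordinates of its vector $p$.

The first new system also requires $x_2\ge\bar p$, and the second requires $x_2\le\bar p-2\lambda$.

Let $x_1\in H_e$ and $t=t(x_1)$. By Lemma 8, item 1 holds exactly for $(w_1,w_2)=(t,t^2)$. Since $G(1,t^2)=t\ge1$, item 2 is then feasible and forces $\lambda=1/t$. Item 3 is feasible and, by (5) with $a=1$, forces $\bar p=(x_1+1)/t$. The two new systems therefore accept exactly those $x_2\in\mathbb N$ with $tx_2\ge x_1+1$ or $tx_2\le x_1-1$.

Thus the 58 systems together represent $S_e$. As before, Lemma 1 gives a conic formulation, now with $32+1+2+6=41$ integer variables. We may require two of them to equal $x_1$ and $x_2$, since this holds in every system. Theorem 1 gives the assertions about $\rho(S_e)$. □

## 5. Other omitted proofs

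We use two standard facts [14]: the set $\{e:W_e\text{ is finite}\}$ is $\Sigma^0_2$-complete, and $\{e:W_e=\emptyset\}$ is not recursively enumerable.

**Proof of Corollary 1.** Hardness follows because $\rho(S_e)<\infty$ exactly when $W_e$ is finite.

Suppose the first claim fails for some computable $f$, and let $L_e$ be the encoding length of the formulation of $S_e$. Theorem 3 then gives $|W_e|<2^{f(L_e)}$ whenever $W_e$ is finite. From a Turing machine we can compute $e$ such that $W_e=\{1,\dots,s\}$ if the machine halts after $s$ steps, and $W_e=\emptyset$ if it never halts. This yields a computable bound on halting times, a contradiction. □

**Proof of Corollary 2.** The complement of an eventually periodic set is finite or has positive density. By Theorem 4, the conditions $W_e=\emptyset$, $T_e=\mathbb N$, and eventual periodicity of $T_e$ are therefore equivalent. This proves undecidability.

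If $\mathcal C$ contained every conic formulation of $\mathbb N$, it would contain the formulation of $T_e$ exactly when $W_e=\emptyset$. The set of these $e$ would then be recursively enumerable. □

**Proof of Proposition 1.** If $S$ is finite, confining the integer variables to a large box gives $\rho(S)=\mu(S)$. So assume $S$ is infinite.

(a) Let $N,q$ witness eventual periodicity, and take a formulation with $\mu(S)$ integer variables $z$. Add $x\le N+q$, and confine $z$ to a box large enough that the result represents $S\cap[0,N+q]$.

Introduce an integer variable $j\ge0$. One formulation ignores $j$. A second replaces $x$ by $x'$ and adds $x'\ge N$ and $x=x'+qj$; it represents $S\cap[N,\infty)$. Combine the two by Lemma 1, and impose the box on $z$ again. In the relaxed index set only $j$ is unbounded, and increasing $j$ is a recession direction. Lemma 2 gives $\rho(S)\le\mu(S)+2$.

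(b) Take a formulation with exactly two integer variables. Its relaxed index set $C$ contains infinitely many integer points, since each one represents a single point of $S$.

Suppose first that $\operatorname{cl}C$ has a nonzero rational recession direction. After a unimodular change of variables, this direction is $(1,0)$. Let $I$ be the projection of $C$ to the $z_2$-axis. Fixing $z_2$ at an integer endpoint of $I$ leaves a formulation with one integer variable, and every such formulation is rational.

The remaining integer points satisfy $z_2\in\operatorname{conv}(\mathbb Z\cap\operatorname{int}I)$. Once this constraint is added, every nonempty horizontal slice meets $\operatorname{relint}C$ and is therefore unbounded to the right. So $(1,0)$ is a recession direction of the new relaxed index set. A rational affine map either sends this direction to a nonzero rational recession direction or depends only on $z_2$. Hence this formulation is also rational.

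By [12, Lemmas 4 and 9], rational formulations of two nonempty sets with $d_1$ and $d_2$ integer variables give one for their union with $d_1+d_2+1$. Taking at most two unions gives $\rho(S)\le1+1+2+2=6$.

Now suppose that $\operatorname{cl}C$ has no nonzero rational recession direction. Then the integer points of $C$ are not collinear, and $\operatorname{int}C$ contains an open half-strip of irrational slope. By Kronecker's theorem, $\operatorname{int}C$ contains an integer point. As in the proof of Lemma 4, $A_z=\{\varphi(z)\}$ on $C$ for an affine map $\varphi$.

Since $\rho(S)<\infty$, Lemma 4(b) gives an infinite arithmetic progression in $S$. If $\varphi$ were injective, its preimage would be an infinite arithmetic progression in $C\cap\mathbb Z^2$, giving a rational recession direction of $\operatorname{cl}C$. So $\varphi$ is not injective, and $S$ lies on a line. Thus $S=\{p+jv:j\in S'\}$ for some $p\in\mathbb N^2$, $v\in\mathbb N^2\setminus\{0\}$ and $S'\subseteq\mathbb N$.

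Each of $S$ and $S'$ is an affine image of the other, and applying an affine map to $x$ does not change the relaxed index set. Part (a) now gives $\rho(S)=\rho(S')\le4$. □

**Proof of Proposition 2.** (a) Khachiyan and Porkolab [9] give an algorithm that decides whether a convex set, defined by a first-order formula over the reals with integer coefficients, contains an integer point. So membership in $S$ is decidable.

A *certificate* consists of integers $x^\circ$ and $q\ge1$, and vectors $z^\circ,r,b^1,\dots,b^m\in\mathbb Z^d$, with the following property. For every real $\lambda\ge0$ there is $c\in\operatorname{span}(b^1,\dots,b^m)$ such that
$$x^\circ+\lambda q\in A_z\qquad\text{for all }z\in z^\circ+\lambda r+c+\sum_i[0,1]\,b^i,$$
where $A_z=\emptyset$ for $z\notin C$. This property is decidable [15]. It implies $x^\circ+q\mathbb N\subseteq S$, because for $\lambda\in\mathbb N$ the displayed set contains an integer point.

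Every infinite piece $S_\Gamma$ in Lemma 4 is covered, up to finitely many points, by a certified progression. Indeed, $K_\Gamma$ is an interval unbounded above. So we can write $\Lambda_\Gamma=x^\circ+q\mathbb Z$ with $[x^\circ,\infty)\subseteq\frac12(K_\Gamma+p_\Gamma)$. Choose integer points $z^\circ$ and $z^\circ+r$ of $\Gamma$ with images $x^\circ$ and $x^\circ+q$, and let the $b^i$ be the edge vectors of $\Pi$. Lemma 4(a) shows that these data form a certificate.

Run two searches in parallel. The first looks for a natural number outside $S$. The second looks for finitely many certified progressions that cover all but finitely many natural numbers, and then tests the remaining numbers for membership. The first terminates if $S\ne\mathbb N$, and the second terminates if $S=\mathbb N$.

(b) Let $M$ be the formulation of $T_e$, with its integer variables written as $(x,w)$. Take integer variables $(x_1,x_2,w)$ and impose
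$$x_1,x_2,\tau\ge0,\qquad(x',y',(x',w'))\in M,\qquad\|(x_1,w)-(x',w')\|_2^2\le\tau x_2 .$$
This conic formulation represents $\mathbb N^2\setminus(H_e\times\{0\})$. Every vector with positive $x_1$- and $x_2$-components is a recession direction of its relaxed index set, so it is rational by Lemma 2. It represents $\mathbb N^2$ exactly when $W_e=\emptyset$. □
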